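\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\val}{val}

\title{Relaxing vertex cover number can make every ascent\\
triply exponential or non-elementary in the parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fitness landscape on $n$ Boolean variables is represented by valued
constraints with a vertex cover of size $k$, greedy local search reaches a
local peak in $2^{O(k)}\cdot n$ steps. Can the vertex cover condition be
relaxed, perhaps at the price of a cleverer rule for choosing uphill steps?
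I show that no rule keeps the single-exponential bound once the variables
outside the cover may form a matching instead of an independent set. With
constraints of unrestricted arity and $n$ large compared to $k$, the
worst-case length of the \emph{shortest} ascent becomes
$2^{2^{2^{k\pm O(1)}}}\cdot n$. A cover of size $\log\log n+O(1)$ can then
force every ascent from some initial assignment to have length
$2^{\Omega(n)}$. If we relax further to treedepth $d$, then for large $n$ the
worst-case length is $n$ times a tower of twos of height $\Theta(d)$, even for
binary constraints. The upper bound proves the conjecture of Cohen et al.\ that
Boolean valued constraints of constant treedepth always have polynomial
ascents. The lower bound gives binary instances of treedepth $O(\log^* n)$
where every ascent from some initial assignment has length at least
$2^{n/\log^2 n}$.
\end{abstract}

\section{Introduction}

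A \emph{fitness landscape} consists of a fitness function
$\{0,1\}^V\to\mathbb{Z}$ on $n=|V|$ Boolean variables, with two assignments
called \emph{adjacent} when one is obtained from the other by flipping one
variable. A flip is \emph{improving} if it strictly increases fitness, and a
\emph{local peak} is an assignment without improving flips. An \emph{ascent} is
a sequence of improving flips that ends at a local peak. A \emph{strict local
search} is any algorithm that follows an ascent. For example, greedy local
search takes a flip of largest gain, and random uphill local search takes a
uniformly random improving flip. The length of the shortest ascent from a given
assignment is a lower bound on the running time of all such algorithms, however
much they know about the landscape.

In general even the shortest ascent can be exponentially long
\citep{JPY88,SY91}. One way to look for tractable cases is to represent the
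landscape by valued constraints and restrict the graph that they form
\citep{KCJ20}. Bounding the pathwidth of this graph does not help: there are
chains of constant-size gadgets where all ascents from some assignment are
exponential \citep{MT10,MS24,KV26}. Bounding the vertex cover number by $k$
does help. \citet{CJKMV26} proved that an ascent of length less than
$2^k(n-k+1)$ then exists from every assignment. \citet{Kaz26a} proved that
greedy local search takes at most $2^{2k}(n-k+1)$ steps and that random uphill
local search takes at most $2^k n(n-k)$ steps in expectation. He also built
instances where every ascent from some assignment has length at least
$\frac{9}{128}2^k(n-k)$.

Much less is known between vertex cover number and pathwidth. The usual
intermediate parameter is treedepth. \citet{CJKMV26} found linear ascents at
treedepth three, and their Conjecture~12 is that polynomial ascents exist at
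every constant treedepth. From below, \citet{Kaz26b} gave instances of
treedepth $d$ with shortest ascent at least $\frac{9}{64d}2^d n$, and the chains
of gadgets have treedepth $\Theta(\log n)$. So every earlier lower bound that I
know of is compatible with a bound of $2^{2^{O(d)}}n$ on the shortest ascent.
They are also compatible with a bound of $2^{O(k)}n$ whenever deleting $k$
variables leaves components of bounded size. I will show that neither bound
holds, and that the second already fails for components of size two.

The argument has three parts. First, I define a \emph{pair cover} as a set of
variables whose deletion leaves components of size at most two. I show that
ascents of length linear in $n$ exist when either the size of a pair cover or
the treedepth is fixed (Theorem~\ref{thm:upper}). This proves the conjecture,
but with constants that look very wasteful. Second, I give a way of forcing
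every ascent to execute a program whose control is stored in a few variables
(Proposition~\ref{prop:compile}). Third, I write two programs to show that
constants of this kind are unavoidable (Theorems~\ref{thm:pairs}
and~\ref{thm:tower}). These two lower bounds are the main results. For large
parameter values and $n$ large compared to the parameter, the picture is as
follows, where $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Restriction & Worst-case shortest ascent & Arity in the lower bound\\
\hline
vertex cover of size $k$ (prior work) & $2^{k\pm O(1)}\cdot n$ & $k+1$\\
pair cover of size $k$ & $2^{2^{2^{k\pm O(1)}}}\cdot n$ & $k+2$\\
treedepth $d$ & $\tow(\Theta(d))\cdot n$ & $2$\\
\hline
\end{tabular}
\end{center}

The new lower bounds apply to greedy, random uphill, and every other strict
local search. The new upper bounds say only that a short ascent exists. I do
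not claim that greedy or random uphill local search finds it.

\section{Representing fitness landscapes beyond vertex covers}

An instance of the Boolean \emph{valued constraint satisfaction problem (VCSP)}
represents a fitness function as a sum
\[
\C(x)=\sum_{S\in\mathcal{S}}C_S(x[S]),
\]
where each \emph{constraint} $C_S:\{0,1\}^S\to\mathbb{Z}$ has a \emph{scope}
$S\subseteq V$ and \emph{arity} $|S|$. The instance is \emph{binary} if all
arities are at most two. Its \emph{constraint graph} has vertex set $V$ and
joins two variables when they share a scope. Some authors insist that the
constraints be the monomials of the multilinear polynomial of $\C$. Expanding
into monomials adds no edges and raises no arities, so all the results below
hold under either convention.

\begin{definition}[Pair cover]
A set $K\subseteq V$ is a \emph{pair cover} if every component of the
constraint graph with $K$ deleted has at most two vertices.
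\end{definition}

In graph theory this is called a 3-path vertex cover. Replacing ``two'' by
``one'' gives an ordinary vertex cover.

\begin{definition}[Treedepth]
An \emph{elimination forest} is a rooted forest on $V$ such that every edge of
the constraint graph joins a vertex to one of its ancestors. Its \emph{height}
is the largest number of vertices on a path from a root to a leaf. The
\emph{treedepth} of $\C$ is the least height of an elimination forest.
\end{definition}

Every vertex cover is a pair cover, and a pair cover of size $k$ gives
treedepth at most $k+2$. Throughout, all variables are Boolean, logarithms have
base two, $\log^* n$ is the least $i$ with $\tow(i)\ge n$, and $[P]$ is $1$ if
the statement $P$ holds and $0$ otherwise.

\section{Upper bound on shortest ascent}

Two parts of an instance may have very different weights and still agree on
which flips are improving. We can then move them in unison and treat them as
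one part. Merging equivalent subtrees is a standard way to exploit treedepth
\citep{NO12}, and was used for unweighted reconfiguration problems by
\citet{Wro18} and \citet{HIZ18}. What makes it work for arbitrary weights is
that only the signs of the gains need to match.

Fix an instance $\C$ and an initial assignment $x^0$. Let $U$ and $U'$ be
disjoint sets of variables with no edge between them, and let $\psi:U\to U'$ be
a bijection. Call $x$ \emph{synchronized} if $x_{\psi(u)}=x_u$ for all $u\in U$.
Call $U$ and $U'$ \emph{twins} if $x^0$ is synchronized and, at every
synchronized assignment and for every $u\in U$, flipping $u$ is improving
exactly when flipping $\psi(u)$ is. To \emph{merge} the twins, substitute $x_u$
for $x_{\psi(u)}$ in all constraints. This gives an instance $\C'$ on
$V\setminus U'$.

\begin{proposition}\label{prop:merge}
Take any ascent of $\C'$ from $x^0[V\setminus U']$ and follow each flip of a
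variable $u\in U$ by a flip of $\psi(u)$. The result is an ascent of $\C$ from
$x^0$.
\end{proposition}

\begin{proof}
Identify the assignments of $\C'$ with the synchronized assignments of $\C$. A
variable outside $U\cup U'$ has the same gain in both instances. No constraint
contains both $u$ and $\psi(u)$, so flipping one does not change the gain of
the other, and the gain of $u$ in $\C'$ is the sum of their gains in $\C$.
These two gains are either both positive or both non-positive. So improving
flips of $\C'$ lift to improving flips of $\C$, and local peaks lift to local
peaks.
\end{proof}

\begin{theorem}\label{thm:upper}
From every assignment of a Boolean VCSP-instance on $n$ variables, of any
arity, there is an ascent of length at most
\begin{enumerate}
\item[(a)] $2^{2^{2^{k+3}}}\cdot n$ if the instance has a pair cover of size
$k\ge1$;
\item[(b)] $\tow(4d+2)\cdot n$ if the instance has treedepth $d$.
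\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that repeated merging leaves $n'$ variables. An ascent of the final
instance has fewer than $2^{n'}$ steps. By Proposition~\ref{prop:merge}, it
lifts to an ascent of the original instance in which each step is replaced by
at most $n$ flips. So it is enough to bound $n'$.

(a) Let $K$ be the pair cover, and order the variables of each component
outside $K$. The \emph{type} of a component consists of its size, its initial
assignment, and a record of which of each two adjacent assignments to the
component is fitter (or that they tie) under each assignment to $K$. Components
of the same type are twins, and merging them leaves $K$ a pair cover. Merge
until all types are distinct. A square has four edges, so there are at most
$4\cdot81^{2^k}$ types of size two and $2\cdot3^{2^k}$ types of size one. Hence
\[
n'\le k+8\cdot81^{2^k}+2\cdot3^{2^k}\le256^{2^k}=2^{2^{k+3}}.
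\]

(b) Fix an elimination forest of height $d$. By a subtree I mean a vertex with
all its descendants. Number the variables of each subtree. Its \emph{type}
consists of its size, its parent relation, its initial assignment, and the set
of its variables that are improving under each assignment to the subtree and
its ancestors. Two subtrees are \emph{siblings} if their roots have the same
parent or both have none. Siblings of the same type are twins. The bijection
between them is an isomorphism of rooted trees, so deleting one of them gives
an elimination forest of the merged instance. Merge until no two siblings have
the same type.

Let $N\ge\max\{d,4\}$. Siblings of size at most $N$ have at most
$N\cdot N^N\cdot2^N\cdot2^{N4^N}$ possible types. So, together with their
parent, they contain at most
\[
1+N^{N+2}\cdot2^N\cdot2^{N4^N}\le2^{2N4^N}\le2^{2^{3N}}\le2^{2^{2^N}}
\]
variables. Starting from $N=\tow(d+1)$ for single leaves, induction shows that
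a subtree of height at most $i$ has at most $\tow(d+3i-2)$ variables. Applying
the estimate once more to the trees of the forest gives $n'\le\tow(4d+1)$.
\end{proof}

\section{Forcing every ascent to run a program}

The proof above shows what a matching lower bound must do. It has to use a huge
number of parts of different types, and operate them separately through a small
set of shared variables. I will describe such constructions as programs. They
build on the lower bound of \citet{Kaz26a}, where the cover walks along an
induced path of its hypercube and is blocked until the other variables have
caught up. Here the cover will also branch on what it reads and will return to
the same state many times. The fitness needed for these returns will be stored
outside the cover.

Let $M$ be a set of \emph{data} variables, partitioned into pairs. A pair
\emph{agrees} if its two variables have the same value.

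\begin{definition}[Program]
A \emph{program} is a finite directed graph without loops or parallel arcs,
whose vertices are called \emph{instructions}. Each instruction $s$
\emph{locks} some of the pairs and leaves the other data variables \emph{free}.
It has a \emph{rank} $R_s$, which is an integer function of its locked
variables. It is of one of two kinds.
\begin{itemize}
\item A \emph{test} has two outgoing arcs, marked yes and no, and an integer
function $\theta_s$ of its locked variables. For a test, put $F_s=0$.
\item An \emph{action} has one outgoing arc, a \emph{drive}
$F_s:\{0,1\}^M\to\mathbb{Z}$, and a \emph{residue}
$E_s:\{0,1\}^M\to\mathbb{Z}$.
\end{itemize}
\end{definition}

The drive moves the free variables and the residue detects that they have
finished. Write $Q_s(y)$ for the subcube of assignments that equal
$y\in\{0,1\}^M$ on the variables locked by $s$.

\begin{definition}[Run]
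A \emph{run} is a sequence $(s_0,y^0),\ldots,(s_T,y^T)$ in which the pairs
locked by $s_t$ agree in $y^t$, the ranks $R_{s_t}(y^t)$ strictly increase, and
the following holds for each $t<T$ and $s=s_t$.
\begin{itemize}
\item If $s$ is a test, then $y^{t+1}=y^t$. The instruction $s_{t+1}$ is
reached by the yes arc if $\theta_s(y^t)\ge1$ and by the no arc otherwise.
\item If $s$ is an action, then $s_{t+1}$ is its successor, and every ascent of
$F_s$ within $Q_s(y^t)$ from $y^t$ ends at $y^{t+1}$. The residue $E_s$ is
non-negative on $Q_s(y^t)$, is zero at $y^{t+1}$, and is positive at all other
assignments on these ascents.
\end{itemize}
The run is \emph{rigid} if all pairs agree in every $y^t$ and, for $t<T$, no two
adjacent assignments of $Q_{s_t}(y^t)$ have the same value of $F_{s_t}$.
\end{definition}

To store the current instruction in few variables, give each instruction a
\emph{position} in $\{1,\ldots,L\}$ and a \emph{label}. No two instructions may
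share both, and each arc must change the position by at most one. The
\emph{colour} of an instruction is its label together with its position modulo
three. The colour of an arc is the ordered pair of colours of its ends, and
these two colours are necessarily different. Let $\kappa$ be the total number
of instruction colours and arc colours in use.

\begin{proposition}\label{prop:layout}
The hypercube of dimension $\lceil\log L\rceil+4+\kappa$ has an induced subgraph
that is obtained from the program by replacing each arc with a path that has
three or four interior vertices.
\end{proposition}

\begin{proof}
\citet{Woj89} proved that the $r$-cube, for $r\ge2$, has an induced cycle with
at least $\frac{9}{64}2^r$ vertices. So for $r=\lceil\log L\rceil+4$ it has an
induced path $g_1,\ldots,g_L$. Add one coordinate for each colour, and write an
assignment to these coordinates as a set of colours. Place the instruction with
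position $j$ and colour $\gamma$ at $(g_j,\{\gamma\})$. For an arc of colour
$\eta$ from this instruction to one with position $j'$ and colour $\gamma'$,
use the interior vertices
\[
(g_j,\{\gamma,\eta\}),\quad(g_j,\{\gamma,\eta,\gamma'\}),\quad
(g_{j'},\{\gamma,\eta,\gamma'\}),\quad(g_{j'},\{\eta,\gamma'\}),
\]
where the middle two coincide if $j=j'$. Among these, only consecutive vertices
are adjacent.

Interior vertices of arcs of different colours differ in two arc-colour
coordinates. Two distinct arcs of the same colour have their positions shifted
by a non-zero multiple of three, so they use distinct and non-adjacent vertices
$g_j$. Likewise, two instructions either differ in two colour coordinates or
have positions at least three apart. Finally, an interior vertex adjacent to
$(g_j,\{\gamma\})$ must have the form $(g_j,\{\gamma,\eta\})$. Since $j$ and
$\gamma$ determine the instruction, this adjacency is an edge of one of the
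paths.
\end{proof}

Call a flip \emph{neutral} if it leaves fitness unchanged. A \emph{weak ascent}
is a finite sequence of improving or neutral flips that ends at a local peak.
Weak ascents and rigid runs are needed only for the passage to binary
constraints in Section~\ref{sec:tower}.

\begin{proposition}\label{prop:compile}
Given a program and a run $(s_0,y^0),\ldots,(s_T,y^T)$, there are a set $K$ of
$\lceil\log L\rceil+4+\kappa$ new variables, distinct assignments
$z_s\in\{0,1\}^K$, and a VCSP-instance on $K\cup M$ such that:
\begin{enumerate}
\item[(a)] every scope is contained in some $K\cup S$, where $S$ is a pair or a
scope of one of the functions $R_s,\theta_s,F_s,E_s$;
\item[(b)] every ascent from $z_{s_0}y^0$ visits
$z_{s_1}y^1,\ldots,z_{s_T}y^T$ in this order;
\item[(c)] if the run is rigid, then so does every weak ascent from
$z_{s_0}y^0$.
\end{enumerate}
\end{proposition}

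\begin{proof}
Lay the program out in $\{0,1\}^K$ by Proposition~\ref{prop:layout}, with $s$
at $z_s$. Call the first interior vertex of each arc its \emph{gate}, and the
remaining two or three its \emph{ramp}. For an arc $e$ leaving $s$, define
\[
G_e=\begin{cases}
1-2E_s&\text{if $s$ is an action,}\\
2\theta_s-1&\text{if $e$ is the yes arc of a test,}\\
1-2\theta_s&\text{if $e$ is the no arc of a test.}
\end{cases}
\]
Choose an integer $A\ge3$ that bounds all values of $|F_s|$ and $|F_s+G_e|$.
Let $W=3A+1$, and choose an integer $Z>2(W\max_{s,y}|R_s(y)|+A)$. Let $P_s(y)$
count the pairs locked by $s$ that disagree in $y$, and put
\[
H_s=WR_s-ZP_s.
\]
If the run is rigid, let $D(y)$ count all the pairs that disagree in $y$.
Otherwise let $D=0$. Define
\[
\C(zy)=\begin{cases}
H_s(y)+F_s(y)&\text{if }z=z_s,\\
H_s(y)+F_s(y)+G_e(y)&\text{if $z$ is the gate of an arc $e$ leaving $s$,}\\
H_s(y)-A-i-D(y)&\text{if $z$ is on a ramp entering $s$, $i$ steps before $z_s$.}
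\end{cases}
\]
For all other $z$, let $\C(zy)$ be a constant below all these values.
Multiplying each case by the indicator of its $z$ and summing proves (a).

For (b), suppose an ascent is at $z_sy^t$ with $s=s_t$ and $t<T$. Let $e$ be the
arc to $s'=s_{t+1}$. Leaving the layout always loses fitness. By the choice of
$Z$, so does flipping a variable in a locked pair that agrees. Here the locks
of $s$ apply at $z_s$ and at the gate of $e$, and the locks of $s'$ apply on
the ramp of $e$. It remains to examine free variables and steps along the
layout.

\emph{At $z_s$.} A step back onto an incoming ramp loses fitness, because
$F_s\ge-A$. A flip of a free variable has the same gain as in $F_s$, so the
data follow an ascent of $F_s$ in $Q_s(y^t)$. A step to the gate of an outgoing
arc $e'$ has gain $G_{e'}(y)$. By the definition of a run, this gain is positive
if $e'=e$ and $y=y^{t+1}$, and is negative otherwise. So the ascent must bring
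the data to $y^{t+1}$ and then step to the gate of $e$.

\emph{At the gate.} No free flip increases $F_s$, since $y^{t+1}$ is a local
peak of the drive in $Q_s(y^t)$. No free flip increases $G_e$, since $E_s$ is at
its minimum for an action, and $\theta_s$ ignores free variables for a test.
The step back undoes an improving step. The current fitness is at most
$WR_s(y^t)+A$. The pairs locked by $s'$ agree in $y^{t+1}$ and $D(y^{t+1})=0$,
so the step forward reaches fitness at least
\[
WR_{s'}(y^{t+1})-2A\ge WR_s(y^t)+W-2A>WR_s(y^t)+A.
\]
This is therefore the only improving step.

\emph{On the ramp.} A free flip leaves $H_{s'}$ unchanged and cannot decrease
$D$. Each step forward is improving, including the last one, because
$F_{s'}\ge-A$. So the ascent arrives at $z_{s'}y^{t+1}$. This proves (b).

The only flips above that could be neutral are flips of free variables. In a
rigid run, such a flip changes $F_s$ at $z_s$, strictly decreases $F_s$ at the
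gate, and strictly increases $D$ on the ramp. So no neutral flip is available
before the end of the run, which proves (c).
\end{proof}

\section{Lower bound on shortest ascent with a pair cover}

The three exponentials come from three observations. A cover of
$\log\ell+O(1)$ variables can loop over $\ell$ positions. An address with
$\ell$ digits can name one of $m=2^\ell$ pairs. A counter with $m$ digits can
count to $2^m$. The cover is too small to hold an address, but it does not need
to: each digit of the address where the next carry stops is a linear threshold
function of the counter.

I keep two copies of the counter, so that one holds the fitness while the other
is rewritten. Alternating between two copies is a familiar device from
PLS-completeness proofs \citep{Kre90,SY91}.

\begin{example}\label{ex:pairs}
Let $\ell\ge1$, $m=2^\ell$, and $q\ge0$. The data consist of $q$ \emph{spare}
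pairs and two \emph{banks} $\phi\in\{0,1\}$. Bank $\phi$ has a pair
$(b^\phi_i,f^\phi_i)$ for each $0\le i<m$, made of a digit and a flag. It holds
the number $\val_\phi=\sum_i2^ib^\phi_i$. All data start at zero.

\smallskip\noindent\textbf{Phases.}
The program alternates between phases $0$ and $1$, starting with phase $0$.
Every instruction of phase $\phi$ locks exactly bank $\phi$. In round
$t=0,\ldots,2^m-2$, phase $0$ will take $(\val_0,\val_1)$ from $(t,t)$ to
$(t,t+1)$, and phase $1$ will take it to $(t+1,t+1)$. Let $p$ be the index of
the lowest zero digit of $t$. In both phases the free bank must clear its
digits below $p$ and set digit $p$. In both phases $p$ is the least $i$ with
$b^\phi_i=\phi$ in the locked bank.

\smallskip\noindent\textbf{Tests.}
Write $i_1,\ldots,i_\ell$ for the binary digits of an index $i$, with $i_1$ the
least significant. Define
\[
\theta_{\phi,j}=\sum_{i=0}^{m-1}2^{m-1-i}\,(2i_j-1)\,[b^\phi_i=\phi].
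\]
The first non-zero term has $i=p$, and it is larger in magnitude than all later
terms together. So $\theta_{\phi,j}\ge1$ exactly when $p_j=1$.

\smallskip\noindent\textbf{Actions.}
Write $(b_i,f_i)$ for the pairs of the free bank. I use three kinds of action.
\begin{itemize}
\item To set specified free variables to specified constants, let $E$ count
those that have the wrong value, and let $F=-E$.
\item The action \textsc{or} has $F=\sum_ib_if_i$. Its only improving flips
take a pair from $01$ or $10$ to $11$. So it replaces both $b_i$ and $f_i$ by
$b_i\vee f_i$.
\item The action \textsc{and} has $F=\sum_i(1-b_i)(1-f_i)$. In the same way, it
replaces both $b_i$ and $f_i$ by $b_i\wedge f_i$.
\end{itemize}
For \textsc{or} and \textsc{and}, let $E$ count the pairs of the free bank that
disagree. All three kinds meet the conditions on actions in a run, from any
data.

\smallskip\noindent\textbf{The program.}
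Phase $\phi$ is as follows.
\begin{enumerate}
\item Set every $f_i$ to $1$ and every spare variable to $1-\phi$.
\item For $j=1,\ldots,\ell$: test $p_j$, then set $f_i$ to $i_j$ for all $i$
with $i_j\ne p_j$.
\item Apply \textsc{and}.
\item Set every $f_i$ to $1$.
\item For $j=\ell,\ldots,1$: test $p_j$, then set $f_i$ to $0$ for all $i$ with
$i_j\ne p_j$.
\item Apply \textsc{or}, and go to the other phase.
\end{enumerate}
The loops are unrolled. Each iteration consists of one test and two alternative
actions, one for each value of $p_j$. So each of these actions writes fixed
constants to a fixed set of flags.

In line 2, the flag $f_p$ stays at $1$. For $i\ne p$, the last write to $f_i$
comes from the most significant digit at which $i$ and $p$ differ. So line 2
ends with $f_i=[i\ge p]$, and line 3 clears exactly the digits below $p$. Line
5 ends with $f_i=[i=p]$, so line 6 sets digit $p$ and preserves the other
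digits. It also leaves every pair of the free bank in agreement, ready to be
locked in the next phase.

\smallskip\noindent\textbf{Ranks.}
Let $o(s)\in\{0,\ldots,4\ell+3\}$ be the number of instructions executed before
$s$ in its phase $\phi$, and put
\[
R_s=(4\ell+4)(2\val_\phi-\phi)+o(s).
\]
This depends only on the locked bank. In round $t$ we have
$2\val_\phi-\phi=2t+\phi$, so the rank strictly increases. We thus have a run
through $2(2^m-1)$ complete phases.

\smallskip\noindent\textbf{The instance.}
Give lines 1 and 6 position $1$, lines 3 and 4 position $\ell$, and iteration
$j$ of either loop position $j$. Ten labels per phase suffice, so $\kappa$ is
bounded by an absolute constant. Apply Proposition~\ref{prop:compile}. After
padding $K$ with unused variables, we have $|K|=\lceil\log\ell\rceil+c_0$ for
an absolute constant $c_0\ge4$. Every rank, test, drive, and residue is a sum of
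functions of single pairs, so $K$ is a pair cover. Each phase flips all $2q$
spare variables and at least one other variable. Hence every ascent from the
start of the run has length at least
\begin{equation}\label{eq:pairs}
2(2^m-1)(2q+1)\ge2^m(2q+1).
\end{equation}
\end{example}

\begin{theorem}\label{thm:pairs}
There is a constant $c$ for which the following hold for Boolean
VCSP-instances of unrestricted arity.
\begin{enumerate}
\item[(a)] For all $k\ge c$ and $n\ge2^{2^k}$, some instance on $n$ variables
with a pair cover of size $k$ has an assignment from which every ascent has
length at least $2^{2^{2^{k-c}}}\cdot n$.
\item[(b)] For infinitely many $n$, some instance on $n$ variables with a pair
cover of size at most $\log\log n+c$ has an assignment from which every ascent
has length at least $2^{n/5}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c=c_0+1$, and use Example~\ref{ex:pairs} with $\ell=2^{k-c_0}$.

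For (a), we have $m\ge4$ and $n\ge2^{2^k}\ge m^{16}$, so $k+4m\le n/2$. Take
$q=\lfloor(n-k-4m)/2\rfloor$, and add one unused variable if needed. Then
$2q+1\ge n/2$, so the bound~\eqref{eq:pairs} is at least
$2^{m-1}n\ge2^{\sqrt m}\,n=2^{2^{2^{k-c}}}n$.

For (b), take $q=0$. Then $n=k+4m\le5m$ for large $k$, and
$k=\log\log m+c_0\le\log\log n+c$.
\end{proof}

The instances in (b) have descriptions of size polynomial in $n$: each pair
needs one constraint table with $2^{k+2}=O(\log n)$ entries, and each entry has
$O(n)$ bits.

Theorems~\ref{thm:upper} and~\ref{thm:pairs} also locate, up to an additive
constant, where polynomial ascents stop being guaranteed. For large $n$, a pair
cover of size at most $\log\log\log n-3$ guarantees an ascent of length at most
$n^2$. A pair cover of size $\lceil\log\log\log n\rceil+c+1$ can force every
ascent to have length at least $n^{\log n}$. With a vertex cover, the guarantee
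lasts up to size $O(\log n)$.

\section{Lower bound on shortest ascent with small treedepth}\label{sec:tower}

For treedepth, I let each digit of a counter recognize its address by reading a
private copy of an exponentially shorter counter. Counters whose digits are
addressed by smaller counters go back to non-elementary lower bounds in logic
\citep{Sto74,FG04}. Here they must be operated by improving flips alone, in
whatever order those flips are chosen. I first do this with constraints of high
arity and then make the constraints binary.

\begin{example}\label{ex:tower}
Fix $h\ge1$. Let $m_0=0$ and $m_j=2^{m_{j-1}}=\tow(j-1)$ for $j\ge1$. Build a
forest with $m_h$ roots on level $h$, in which each node on level $j$ has
$m_{j-1}$ children on level $j-1$. The leaves are on level $1$. A \emph{family}
is either the set of roots or the set of children of a non-leaf node. Number
the nodes $v$ of each family on level $j$ by $i(v)\in\{0,\ldots,m_j-1\}$.

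Each node $v$ carries three pairs $(a_v,a'_v)$, $(b_v,b'_v)$, and $(e_v,e'_v)$,
all initially zero. Writing to $a_v$, $b_v$, or $e_v$ will mean writing to both
variables of the pair. Fix one family on each level $j$, and define, with sums
over that family,
\[
\alpha_j=\sum_v2^{i(v)}a_v,\qquad\beta_j=\sum_v2^{i(v)}b_v,\qquad
\theta_j=\sum_ve_va_v.
\]
Put $\alpha_0=\beta_0=0$. Note that $0\le\alpha_{j-1}<m_j$, so $\alpha_{j-1}$
names exactly one node in each family on level $j$.

\smallskip\noindent\textbf{The program.}
There are five instructions for each level $j$, and we start at $(h,1)$. Unless
stated otherwise, $(j,\lambda)$ is followed by $(j,\lambda+1)$.
\begin{enumerate}
\item[$(j,1)$] Set $a_v$ and $b_v$ to $0$ for all $v$ on level $j-1$.
\item[$(j,2)$] Set $e_v$ to $[i(v)=\alpha_{j-1}]$ for all $v$ on level $j$.
\item[$(j,3)$] Set $b_v$ to $1-a_v$ for all $v$ on level $j$ with $e_v=1$.
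\item[$(j,4)$] Test whether $\theta_j\ge1$. If so, go to $(j-1,1)$. Otherwise go
to $(j,5)$.
\item[$(j,5)$] Set $a_v$ to $b_v$ for all $v$ on level $j$. Go to $(j+1,2)$, or
to $(h,1)$ if $j=h$.
\end{enumerate}
As exceptions, $(1,1)$ and $(1,4)$ are actions that lock everything, have
$F=E=0$, and lead to $(1,2)$ and $(1,5)$. Otherwise, $(j,1)$ frees the $a$- and
$b$-pairs of level $j-1$, while $(j,2)$, $(j,3)$, and $(j,5)$ free the $e$-,
$b$-, and $a$-pairs of level $j$, respectively. All other pairs are locked.
Each instruction preserves the invariant that all pairs agree and that all
families on one level have identical contents.

\smallskip\noindent\textbf{Actions.}
Every action has $F=-E$. For $(j,1)$ and $(j,5)$, let $E$ count the free
variables that differ from their prescribed values. For $(j,3)$, take
\[
E=\sum_{v\text{ on level }j}
\Bigl(e_v\bigl([b_v=a_v]+[b'_v=a_v]\bigr)+(1-e_v)[b_v\ne b'_v]\Bigr).
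\]
In these three cases $E\ge0$ and every free flip changes $E$ by exactly one.
When we start from agreeing pairs, the improving flips are exactly the
prescribed writes that remain to be made, and $E$ counts them.

For $(j,2)$, each node reads $\alpha_{j-1}$ from its own children. Let $\mu_v$
count the children $u$ of $v$ for which $a_u$ differs from the binary digit of
weight $2^{i(u)}$ in $i(v)$. Let $N_j$ be the number of families on level $j$,
and take
\[
E=2N_j+\sum_{v\text{ on level }j}(2\mu_v-1)(e_v+e'_v).
\]
By the invariant, $\mu_v=0$ exactly when $i(v)=\alpha_{j-1}$. So $E$ is affine
in the free variables, with coefficient $-1$ on the $2N_j$ variables that
should become $1$ and a positive coefficient on all the others. Its unique
minimum is zero, at the prescribed result, and every ascent of $-E$ ends there.
Thus all actions meet the conditions for a rigid run.

\smallskip\noindent\textbf{Claim.}
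\emph{Suppose $(j,1)$ is entered with $\alpha_j=\beta_j=t<2^{m_j}-1$. Then,
using only instructions of levels at most $j$, the program reaches $(j,5)$ with
$\alpha_j=t$ and $\beta_j=t+1$. So it leaves $(j,5)$ with
$\alpha_j=\beta_j=t+1$.}

For $j=1$ we have $t=0$, and $(1,3)$ sets the only digit of $\beta_1$. For
$j>1$, let $p\le m_j-1$ be the index of the lowest zero digit of $t$. The
program enters $(j,2)$ with $\alpha_{j-1}=\beta_{j-1}=r$, at first for $r=0$.
It then sets digit $r$ of $\beta_j$ to the complement of digit $r$ of $t$. If
$r<p$, the test sends it to $(j-1,1)$. Since $r<m_j-1=2^{m_{j-1}}-1$, induction
on $j$ shows that it returns to $(j,2)$ with $r+1$ in place of $r$ and with
level $j$ untouched. If $r=p$, the test sends it to $(j,5)$. By then exactly the
digits $0,\ldots,p$ have been complemented, so $\beta_j=t+1$. This proves the
claim.

Stop the program after it has incremented $\alpha_h$ from $0$ to $2^{m_h}-1$.
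This takes at least $5(2^{m_h}-1)\ge\tow(h)$ instructions.

\smallskip\noindent\textbf{Ranks.}
Let $B=m_h+5$ and $S_j=\sum_{i=j}^hB^{i+1}(\alpha_i+1)$, with $S_{h+1}=0$.
Define
\begin{align*}
R_{(j,1)}&=S_j+5,\\
R_{(j,\lambda)}&=S_{j-1}+\lambda\qquad\text{for }\lambda\in\{2,3,4\},\\
R_{(j,5)}&=S_{j+1}+B^{j+1}(\beta_j+1).
\end{align*}
Each rank depends only on variables that its instruction locks. Every step
increases the rank:
\begin{itemize}
\item From $(j,1)$ to $(j,2)$ the increase is $B^j-3>0$.
\item From $(j,2)$ to $(j,3)$, from $(j,3)$ to $(j,4)$, and from $(j,4)$ to
$(j-1,1)$ it is $1$.
\item From $(j,4)$ to $(j,5)$ we have $\beta_j=\alpha_j+1$, so the increase is
$B^{j+1}-B^j(\alpha_{j-1}+1)-4\ge5B^j-4>0$.
\item The rank of $(j,5)$ equals the value of $S_j$ after that instruction. So
the step to $(j+1,2)$ gains $2$, and the step from $(h,5)$ to $(h,1)$ gains $5$.
\end{itemize}
We therefore have a rigid run.

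\smallskip\noindent\textbf{The instance.}
The program has $5h$ instructions and at most $6h$ arcs. Give each instruction
position $1$ and its own label. Proposition~\ref{prop:compile} gives an
instance with $|K|\le11h+4$ in which every weak ascent from the start of the
run has length at least $\tow(h)$. Apart from $K$, each scope contains only
variables of one node and its parent. So we get an elimination forest by
replacing each node with a path on its six variables and putting a path on $K$
above all the roots. The treedepth is at most $17h+4$. The number of variables
is at least $m_h$ and at most $11h+4+6h\,m_1m_2\cdots m_h$.
\end{example}

To make the constraints binary, it is not enough to preserve the maximum over
some auxiliary variables, because an ascent could stop early at a new local
peak. The next proposition starts from the standard gadget with one auxiliary
variable per term \citep{FD05}. It adds variables of much smaller weight that
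find an improving flip and prepare the gadgets for it. Evaluating a circuit
through rapidly decreasing weights is again an idea from \citet{Kre90} and
\citet{SY91}. What is needed here is to fit that circuit into the elimination
forest.

\begin{proposition}\label{prop:binary}
Let $\C$ be an instance on $n$ variables with treedepth at most $d$, and let
$x^0$ be an assignment. There is a binary instance $\C'$ on a superset of these
variables, with at most $(2^{d+1}+3)n$ variables and treedepth at most $3d+1$,
and an extension of $x^0$ from which every ascent of $\C'$ has the following
property: its flips of the original variables form a weak ascent of $\C$ from
$x^0$.
\end{proposition}

\begin{proof}
Fix an elimination forest of height at most $d$, and let $X_r$ consist of the
variable $r$ and its ancestors. Every scope is a clique of the constraint
graph, so it lies in some $X_r$. Hence we can write
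$\C(x)=\sum_rC_r(x[X_r])$. Let $\Delta=\max\C-\min\C$. By adding constants, we
may assume that every value of every $C_r$ exceeds $\Delta$.

A \emph{pattern} is a pair $\pi=(r,a)$ with $a\in\{0,1\}^{X_r}$. Put
$c_\pi=C_r(a)$. Let $\delta_\pi(x)$ be the Hamming distance from $x[X_r]$ to
$a$, which is an affine function of $x$. Write $x\oplus v$ and $\pi\oplus v$
for the result of flipping $v$ in $x$ and in $a$, respectively. Introduce
variables $u_\pi$ and $w_\pi$ for each pattern, and $q_{v,0}$ and $q_{v,1}$ for
each original variable $v$.

\smallskip\noindent\emph{The main term.} Define the quadratic function
\[
\Phi(x,w)=\sum_\pi c_\pi w_\pi\bigl(1-\delta_\pi(x)\bigr).
\]
Say that $w$ \emph{fits} $x$ if $w_\pi=1$ whenever $\delta_\pi(x)=0$, and
$w_\pi=0$ whenever $\delta_\pi(x)\ge2$. If $w$ fits $x$, then $\Phi(x,w)=\C(x)$.
If not, then $\Phi(x,w)\le\C(x)-\min_\pi c_\pi<\min\C$.

\smallskip\noindent\emph{The smaller terms.} Order the new variables with the
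$u$'s first, then the $q$'s from the roots downwards, and then the $w$'s. Give
each new variable $y$ an integer \emph{signal} $\sigma(y)$ that is affine in
$x$ and the earlier new variables:
\begin{align*}
\sigma(u_\pi)&=1-\delta_\pi(x),\\
\sigma(q_{v,b})&=\sum_{\substack{\pi=(r,a)\\v\in X_r,\ a_v\ne b}}
(c_{\pi\oplus v}-c_\pi)\,u_\pi
\;-\;\Delta\sum_{v'\in X_v\setminus\{v\}}(q_{v',0}+q_{v',1}),\\
\sigma(w_{(r,a)})&=\sum_{v\in X_r}q_{v,a_v}.
\end{align*}
Set
\[
\C'=\Lambda\Phi+\sum_y\lambda_y\,y\,\bigl(2\sigma(y)-1\bigr).
\]
Choose the positive integers $\lambda_y$ from last to first, so that each
exceeds the sum of the ranges (maximum minus minimum) of all later terms. Then
choose $\Lambda$ to exceed the sum of the ranges of all terms indexed by $y$.

The instance $\C'$ is binary and has the stated number of variables. For an
elimination forest, replace each $v$ by the path $x_v,q_{v,0},q_{v,1}$, and
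attach all $u_{(r,a)}$ and $w_{(r,a)}$ as leaves below $q_{r,1}$. Its height is
at most $3d+1$.

Start from any extension of $x^0$ in which $w$ fits $x^0$. By the choice of
$\Lambda$, no improving flip decreases $\Phi$. So $\Phi\ge\min\C$ throughout
the ascent, which means that $w$ always fits $x$ and $\Phi=\C(x)$. Hence
$\C(x)$ never decreases. It remains to show that $x$ is a local peak of $\C$
when the ascent stops.

\smallskip\noindent\emph{The final assignment.} Let $y$ be any $u_\pi$, any
$q_{v,b}$, or any $w_\pi$ with $\delta_\pi(x)=1$. Flipping $y$ changes neither
$\Phi$ nor any earlier term, and the change in its own term outweighs the
changes in all later terms. At a local peak of $\C'$ we must therefore have
$y=[\sigma(y)\ge1]$.

In particular, $u_\pi=[\delta_\pi(x)=0]$. So the first sum in $\sigma(q_{v,b})$
equals $\C(x\oplus v)-\C(x)\le\Delta$ if $x_v\ne b$, and equals zero otherwise.
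It follows that $q_{v,b}=1$ exactly when $x_v\ne b$, flipping $v$ improves
$\C$, and all $q$-variables of proper ancestors of $v$ are zero.

Suppose that $x$ is not a local peak of $\C$. Choose an improving variable $v$
with no improving proper ancestor. Then $q_{v,1-x_v}=1$, and all other
$q$-variables of $v$, its ancestors, and its descendants are zero. I claim that
$w$ also fits $x\oplus v$. Only patterns $\pi=(r,a)$ with $v\in X_r$ are
affected by the flip, and for these $\sigma(w_\pi)=[a_v\ne x_v]$.
\begin{itemize}
\item If $\delta_\pi(x\oplus v)=0$, then $\delta_\pi(x)=1$ and $a_v\ne x_v$. So
$w_\pi=1$.
\item If $\delta_\pi(x\oplus v)\ge2$, then either $\delta_\pi(x)\ge2$, or else
$\delta_\pi(x)=1$ and $a_v=x_v$. In both cases $w_\pi=0$.
\end{itemize}
So flipping $x_v$ raises $\Phi$ from $\C(x)$ to $\C(x\oplus v)$. By the choice
of $\Lambda$ this flip improves $\C'$, a contradiction.
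\end{proof}

\begin{theorem}\label{thm:tower}
The following hold for binary Boolean VCSP-instances.
\begin{enumerate}
\item[(a)] For all sufficiently large $h$ and all $n\ge\tow(h)$, some instance
on $n$ variables with treedepth at most $51h+13$ has an assignment from which
every ascent has length at least $\tow(h-1)\cdot n$.
\item[(b)] For infinitely many $n$, some instance on $n$ variables with
treedepth at most $51\log^*n+64$ has an assignment from which every ascent has
length at least $2^{n/\log^2n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:binary} to Example~\ref{ex:tower}. We get a binary
instance of treedepth at most $3(17h+4)+1=51h+13$, with an assignment from which
every ascent has length at least $\tow(h)=2^{m_h}$. Let $n_h$ be its number of
variables. For large $h$ we have
$2^{O(h)}m_1\cdots m_{h-2}\le2^{m_{h-2}}=m_{h-1}=\log m_h$, and so
\[
m_h\le n_h\le2^{O(h)}m_1\cdots m_h\le m_h\log^2m_h.
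\]
Hence $m_h\ge n_h/\log^2n_h$ and $h-1=\log^*m_h\le\log^*n_h$. This proves (b).

For (a), note that $n_h\le\tow(h)\le n$. Take $\lfloor n/n_h\rfloor$ disjoint
copies of the instance and add unused variables to reach $n$. This does not
increase the treedepth. An ascent of the union restricts to an ascent of each
copy. So for large $h$ its length is at least
$\frac{n}{2n_h}2^{m_h}\ge m_hn=\tow(h-1)\cdot n$.
\end{proof}

\section{Conclusion}

Ascents of length linear in $n$ exist well beyond bounded vertex cover number
(Theorem~\ref{thm:upper}), but the moderate dependence on the parameter does
not extend with them. A matching outside the cover raises it from one
exponential to three when arity is unrestricted (Theorem~\ref{thm:pairs}). For
treedepth $d$, no strict local search can guarantee $g(d)\cdot n^{O(1)}$ steps
with $g$ a tower of fixed height, even on binary instances
(Theorem~\ref{thm:tower}). The least treedepth at which all ascents from an
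assignment can be superpolynomial is $\Theta(\log^*n)$.

Two gaps remain. The first concerns binary constraints with a pair cover of
size $k$. There each gain in the proof of Theorem~\ref{thm:upper}(a) is affine
in the assignment to the cover. Since there are only $2^{O(k^2)}$ threshold
functions of $k$ variables \citep{Mur71}, that proof gives ascents of length at
most $2^{2^{O(k^2)}}n$. So Theorem~\ref{thm:pairs} cannot be made binary, and I
do not know whether the doubly exponential bound is attained. The second is the
height of the tower for treedepth, which I have only placed between
$d/51-O(1)$ and $4d+2$. How many levels of an elimination forest does one more
exponential cost?

\end{document}
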